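# What does a parameter-free PAC-Bayes Chernoff bound cost? From arbitrary tails, to regular tails, to lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes Chernoff bound of Rodríguez-Gálvez, Thobaben, and Skoglund covers all posteriors with relative entropy at most $k$ by adding $\log(ek)$ to the confidence term. We reduce this penalty using the independence of the $n$ samples. First, under the same hypothesis, we replace $ek$ by $O(\sqrt{k\log n}+k^2/n)$. Second, for regular tails, which include subgaussian, subgamma, and subexponential ones, we replace it by $5+\tilde O(k/\sqrt n)$. The coefficient of the relative entropy remains exactly one in both bounds. Third, we prove lower bounds. Up to logarithmic factors, the first result is optimal for all $n^{2/3}\le k\le n$, and $\sqrt n$ is the exact scale at which a constant penalty becomes impossible in the second.

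## 1. Introduction

A learning algorithm receives a training set $S=(Z_1,\dots,Z_n)$ of $n\ge2$ independent samples from $\mathbb P_Z$ and draws a hypothesis $W$ from a *posterior* $\mathbb P_W^S$. Given a loss $\ell$, a hypothesis $w$ has *population risk* $\mathscr R(w)=\mathbb E\ell(w,Z)$ and *empirical risk* $\widehat{\mathscr R}(w,S)=\frac1n\sum_i\ell(w,Z_i)$. Fix a *prior* $\mathbb Q_W$ independent of $S$. PAC-Bayes bounds relate the two quantities

$$\mathrm{gen}:=\mathbb E^S\big[\mathscr R(W)-\widehat{\mathscr R}(W,S)\big]\qquad\text{and}\qquad D:=\mathrm D(\mathbb P_W^S\|\mathbb Q_W),$$

where $\mathbb E^S$ averages over the posterior and $\mathrm D$ is the relative entropy.

Suppose that a function $\psi$ dominates the cumulant generating function (CGF) of the loss. A *PAC-Bayes Chernoff bound* asserts that, with probability at least $1-\beta$,

$$\mathrm{gen}\le\psi_*^{-1}\left(\frac{D+\log(\xi/\beta)}{n}\right)\tag{1}$$

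simultaneously over a class of posteriors, where $\psi_*^{-1}$ is the inverse of the convex conjugate of $\psi$. We call $\xi$ the *price*. Chernoff's inequality for one hypothesis has $D=0$ and $\xi=1$.

Rodríguez-Gálvez, Thobaben, and Skoglund (2024, Theorem 12 and Section 3.2.2) proved (1) with $\xi=ek$ for all posteriors with $D\le k$. Their Theorem 14 removes the cutoff at the price $e\pi^2(D+1)^2/6$. Hellström and Guedj (2024) obtained prices of the same orders for general comparators. Casado et al. (2024) allowed hypothesis-dependent CGFs, with $\xi=n$ and denominator $n-1$. Our first result lowers the price for every $\psi$.

> **Contribution 1.** In Section 2 we prove (1) with $\xi=O(\sqrt{k\log n}+k^2/n)$ for fixed $\beta$, with no added assumption (Theorem 3). This is $o(k)$ throughout the range $\log n\ll k\ll n$.

More is known for particular tails. A price of order $\sqrt n$ suffices for bounded losses (Maurer, 2004) and for subgaussian ones (Hellström and Durisi, 2021, with denominator $n-1$). In the subgaussian case, the method of mixtures gives roughly $\sqrt k$ (de la Peña et al., 2007; Kuzborskij and Szepesvári, 2019). Smaller prices have been obtained by multiplying $D$ by a constant larger than one (Catoni, 2003; Rodríguez-Gálvez et al., 2024).

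> **Contribution 2.** In Section 3 we prove (1) with $\xi=5+\tilde O(D/\sqrt n)$ for regular tails (Theorem 7). We also give a version with the exact, hypothesis-dependent CGF (Theorem 6).

It remains to ask whether the terms $k^2/n$ and $D/\sqrt n$ come only from the proofs.

> **Contribution 3.** In Section 4 we show that a general $\psi$ requires $\xi=\Omega(k^2/(n\log^4n))$ (Theorem 8). We also show that Gaussian losses require $\xi=\Omega((k/\sqrt n)^{1/10})$ (Theorem 9).

For $k=n^\kappa$ with $0<\kappa\le1$ and fixed $\beta$, the exponent of $n$ in the price is as follows.

| Tails | Earlier bounds | This paper | Lower bound |
|---|---|---|---|
| Any bounded CGF | $\kappa$ | $\max\{\kappa/2,\ 2\kappa-1\}$ | $(2\kappa-1)_+$ |
| Regular | $\kappa$ ($\kappa/2$ if subgaussian) | $(\kappa-\frac12)_+$ | $\frac1{10}(\kappa-\frac12)_+$ |

Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless we say otherwise, and $\tilde O$ hides powers of $\log n$. We write $\mathbb E_{\mathbb Q}$ for the average over $w\sim\mathbb Q_W$.

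## 2. Losses with an arbitrary bounded CGF

Section 2.1 recalls where the price comes from. Section 2.2 reduces it.

### 2.1 A review of the parametric bound

Let $X_w(z):=\mathscr R(w)-\ell(w,z)$ and $\Lambda_w(\lambda):=\log\mathbb Ee^{\lambda X_w(Z)}$.

**Definition 1 (Bounded CGF).** The loss has a *bounded CGF* if $\Lambda_w\le\psi$ on $[0,b)$ for all $w$, where $\psi$ is convex and continuously differentiable with $\psi(0)=\psi'(0)=0$.

In this case $\psi_*^{-1}(y)=\inf_{0<\lambda<b}(y+\psi(\lambda))/\lambda$ (Boucheron et al., 2013, Lemma 2.4). The Donsker–Varadhan formula gives, for every posterior,

$$n\lambda\,\mathrm{gen}-n\psi(\lambda)\le D+\log M(\lambda),\qquad M(\lambda):=\mathbb E_{\mathbb Q}\prod_{i=1}^ne^{\lambda X_w(Z_i)-\psi(\lambda)}.\tag{2}$$

Equality holds for the *tilted posterior*, whose density with respect to the prior is proportional to the product in (2).

Since $\mathbb EM(\lambda)\le1$, Markov's inequality handles any fixed $\lambda$. The best $\lambda$ depends on $D$, however. The price $ek$ arises from choosing one parameter for each unit interval of $D$ and taking a union bound.

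### 2.2 From thinning the sample to a smaller price

Parameters of comparable size can be merged. The difficulty is that the $k$ parameters may lie on $k$ different scales. In that case most of them are so small that the factors in (2) are essentially bounded above by a number close to one. The next lemma handles such factors.

**Lemma 2.** *Let $u_w(z)\in[0,\infty]$, $0<\lambda_1\le\dots\le\lambda_J$, and $c_j\in[0,\epsilon]$ with $\epsilon\ge1/n$. Suppose that $\mathbb Ee^{c_j-\lambda_ju_w(Z)}\le1$ for all $w$ and $j$. Then, for every $T>0$,*

$$\mathbb P\Big[\max_j\mathbb E_{\mathbb Q}\prod_{i=1}^ne^{c_j-\lambda_ju_w(Z_i)}>T\Big]\le\frac{41(1+n\epsilon^2)}T.$$

**Proof.** Let $m=\lceil1/\epsilon\rceil\le n$. Split the indices into at most $1+n\epsilon^2$ groups, in each of which $c\le c_j\le c+m/n$ for some number $c$. It suffices to prove the bound $41/T$ for one group, whose indices we relabel $1,2,\dots$

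For a sequence $s=(z_1,\dots,z_N)$ of any length, set

$$F_j(s)=e^{nc_j}\,\mathbb E_{\mathbb Q}e^{-\lambda_j\sum_{i\le N}u_w(z_i)},\qquad\tau(s)=\min\{j:F_j(s)>T\},$$

with $\min\emptyset=\infty$. Deleting entries of $s$ cannot increase $\tau$. We must bound $\mathbb P[\tau(S)<\infty]$.

The functions $f_{w,j}=e^{c-\lambda_ju_w}$ decrease with $j$, and $\mathbb Ef_{w,j}\le q_j:=e^{c-c_j}\le1$. Draw $w$ from the prior, and draw a number of particles uniformly from $\{n-m+1,\dots,n+4m\}$. Independently, each particle receives a position $z$ from the subprobability $f_{w,1}\,d\mathbb P_Z$ and is otherwise discarded. It also receives a uniform mark $U\in[0,1]$, and is present at stage $j$ if $Uf_{w,1}(z)\le f_{w,j}(z)$.

Let $S_j$ list the positions present at stage $j$. Then $\tau(S_j)$ is nonincreasing in $j$, so at most one index satisfies $\tau(S_j)=j$.

For $n-m<N\le n$, the law of $S_j$ on sequences of length $N$ has a density with respect to $\mathbb P_Z^{\otimes N}$ of at least

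$$\frac1{5m}\sum_{r=0}^{4m}\binom{N+r}r(1-q_j)^r\ \mathbb E_{\mathbb Q}\prod_{i\le N}f_{w,j}(z_i).$$

The sum over $r$ equals $q_j^{-N-1}\mathbb P[R\le4m]$, where $R$ is negative binomial with mean

$$(N+1)(q_j^{-1}-1)\le(n+1)(e^{m/n}-1)\le2.6m.$$

By Markov's inequality, $\mathbb P[R\le4m]\ge1/3$. Moreover,

$$q_j^{-N}\,\mathbb E_{\mathbb Q}\prod_{i\le N}f_{w,j}(z_i)=e^{-(n-N)c_j}F_j(s)\ge F_j(s)/e.$$

The density is therefore at least $T/(15em)$ on $\{\tau=j\}$. Hence

$$1\ge\sum_j\mathbb P[\tau(S_j)=j]\ge\frac T{15em}\sum_{N=n-m+1}^n\mathbb P_Z^{\otimes N}[\tau<\infty]\ge\frac T{15e}\,\mathbb P[\tau(S)<\infty],$$

where the last step uses monotonicity under deletion again. ∎

The counting step resembles the analysis of false discovery rates under positive dependence by Benjamini and Yekutieli (2001). Blanchard and Fleuret (2007) connected that subject with randomized learning.

**Theorem 3 (Arbitrary bounded CGF).** *Let the loss have a bounded CGF, and fix $k\in\{1,\dots,n\}$ and $\beta\in(0,1)$. With probability at least $1-\beta$, inequality (1) holds simultaneously for all posteriors with $D\le k$, with*

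$$\xi=C\left(\sqrt{k\log n}+\frac{(k+\log\frac1\beta)^2}n\right).$$

*The constant $C$ is absolute.*

**Proof.** Fix $b'\in(0,b)$ and let $g(y)=\min_{0<\lambda\le b'}(y+\psi(\lambda))/\lambda$, with minimizer $\lambda(y)$. It suffices to prove (1) with $g$ in place of $\psi_*^{-1}$, because the failure events increase to that of (1) as $b'\uparrow b$. The function $g$ is increasing and concave, and $1/\lambda(y)$ is a supergradient at $y$. In particular, $\lambda(y)$ is nondecreasing.

Set $t=\log(\xi/\beta)$ and $T=e^{t-2}$. For $0\le j\le k$, let $y_j=(j+t)/n$ and $\lambda_j=\lambda(y_j)$. Call $j$ *small* if $\lambda_j\le\lambda_k/n^2$, and *large* otherwise.

*Step 1: merging the large indices.* Let $j=\lfloor D\rfloor$. Suppose that some $i\le j$ satisfies $(j-i)\log(\lambda_j/\lambda_i)\le1$ and $M(\lambda_i)\le T$. Then (2) and the concavity of $g$ give

$$\mathrm{gen}\le g(y_i)+\frac{j-i-1}{n\lambda_i}\le g(y_j)+\frac{(j-i)(1-\lambda_i/\lambda_j)-1}{n\lambda_i}\le g(y_j),$$

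which implies (1).

With $a=\sqrt{k/\log n}$, group the large indices according to the pair $(\lfloor j/a\rfloor,\lfloor a\log(\lambda_k/\lambda_j)\rfloor)$. Both coordinates are monotone in $j$, so there are at most $1+3\sqrt{k\log n}$ groups. The first index of a group can serve as $i$ for all its members. It thus suffices to have $M(\lambda_i)\le T$ at these first indices and at all small indices.

*Step 2: the small indices.* Put $x_0=g(y_k)+(4\log n)/\lambda_k$ and $c_j=\lambda_jx_0-\psi(\lambda_j)$. For small $j$, the definition of $g$ yields

$$0<y_j\le c_j\le y_k+\frac{4\log n}{n^2}\le\epsilon:=\frac{k+t+2}n.$$

Let $u_w=x_0-X_w$ where $X_w\le x_0$, and $u_w=\infty$ elsewhere. Then $e^{c_j-\lambda_ju_w}$ is the factor in (2), restricted to $\{X_w\le x_0\}$. The part removed has expectation at most

$$e^{c_j}\,\mathbb Ee^{\lambda_k(X_w-x_0)}\le e^{c_j-y_k}n^{-4}\le en^{-4}.$$

Summing over the $n$ factors and the small indices, the restriction lowers $\sum_jM(\lambda_j)$ by at most $2$ in expectation. Apply Markov's inequality to this difference and Lemma 2 to the restricted products, both at level $T/2$. The probability that $M(\lambda_j)>T$ for some small $j$ is then at most $(86+82n\epsilon^2)/T$.

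Adding a union bound over the groups of Step 1, the failure probability is at most

$$\frac{e^2\beta}\xi\left(87+3\sqrt{k\log n}+\frac{82\,(k+2+\log\frac\xi\beta)^2}n\right).$$

Since $\log^2\xi=o(\xi)$, this is at most $\beta$ when $C$ is large enough. ∎

The cutoff need not be fixed in advance. A union bound over dyadic values of $k$ gives (1) for all $D\le n$, with $\xi=\tilde O\big(\sqrt{D+1}+(D+\log\frac1\beta)^2/n\big)$.

## 3. Losses with regular tails

Section 3.1 describes the losses considered here. Section 3.2 shows that their price stays bounded until $D$ is nearly $\sqrt n$.

### 3.1 What are regular tails?

**Definition 4.** The loss has *regular tails* if it has a bounded CGF with $\psi$ twice continuously differentiable and $\inf\psi''>0$, and if there is $\sigma>0$ such that

$$\mathbb Ee^{|X_w(Z)|/\sigma}\le2\quad\text{for all }w.\tag{3}$$

Two-sided subgaussian, subgamma, and subexponential losses qualify with their usual functions $\psi$. So do bounded losses with Hoeffding's $\psi$. Theorem 8 will show that the bound of this section needs some assumption beyond Definition 1.

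### 3.2 PAC-Bayes bounds with a constant price

We compare the exponential products in (2) with products of linear factors, as used in coin betting (Jang et al., 2023). These satisfy the following maximal inequalities, proved in Appendix A.

**Lemma 5.** *Let $Y_{w,i}(Z_i)$ be centered, with $|Y_{w,i}|\le\rho\le1$. Define*

$$V(r)=\mathbb E_{\mathbb Q}\prod_{i=1}^n\big(1+rY_{w,i}(Z_i)\big),\qquad V^*=\sup_{0\le r\le1}V(r).$$

*There is an absolute constant $c_0>0$ such that the following hold for all $T>0$.*

*(a) $\mathbb P[V^*>T]\le(2+\log n)/T$.*

*(b) If $Y_{w,i}=Y_w$ for all $i$, $\rho\ge n^{-1/2}$, and $\sqrt n\rho^2\log^4n\le c_0$, then $\mathbb P[V^*>T]\le3/T$.*

**Theorem 6 (Uniformity in the parameter).** *Assume (3) and let $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all posteriors and all $\lambda\in(0,\frac1{2\sigma}]$,*

$$\mathrm{gen}\le\frac{D+\log(\xi_\lambda/\beta)}{n\lambda}+\frac{\mathbb E^S\Lambda_W(\lambda)}\lambda,\qquad\xi_\lambda=4+C\,\frac{(1+n\sigma^2\lambda^2)\log^8n}{\sqrt n}.$$

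**Proof.** Rescale so that $\sigma=1$. Let $L_{w,\lambda}=e^{\lambda X_w-\Lambda_w(\lambda)}$ and $M^\circ(\lambda)=\mathbb E_{\mathbb Q}\prod_iL_{w,\lambda}(Z_i)$. By the Donsker–Varadhan formula, we need $M^\circ(\lambda)\le\xi_\lambda/\beta$ for all $\lambda\le1/2$.

*Discretization.* Divide $[0,1/2]$ into $\lceil\sqrt n\log n\rceil$ equal intervals. On this range, $\Lambda_w''\le\mathbb E[X_w^2e^{|X_w|/2}]\le5$. By Hölder's inequality, $M^\circ(\lambda)$ is at most $e^{1/\log^2n}$ times the larger of its two neighboring grid values. For bounded $n$, a union bound now proves the claim. We may therefore take $n$ large, and it suffices to show that

$$M^\circ(\lambda)\le\big(3.8+C\sqrt n\lambda^2\log^8n\big)/\beta\quad\text{at all grid points}.\tag{4}$$

*Truncation.* Let $B=8\log n$, and let $\tilde L_{w,\lambda}$ be $\exp(\lambda X_w\mathbf 1\{|X_w|\le B\})$ normalized to have mean one. Since $\mathbb E[e^{|X_w|/2};|X_w|>B]\le2n^{-4}$ and $\mathbb Ee^{\lambda X_w}\ge1$, we have $\mathbb E|L_{w,\lambda}-\tilde L_{w,\lambda}|\le4n^{-4}$.

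*Linearization.* For $0<\mu\le1/(4B)$, let $V_\mu$ be the function of Lemma 5 with $Y_w=\tilde L_{w,\mu}-1$. Here $|Y_w|\le4B\mu$. For $\lambda\le\mu$, we have $|\log\tilde L_{w,\lambda}|\le1/2$ and $|\partial_\lambda^2\tilde L_{w,\lambda}|\le7B^2$. The error bound for linear interpolation on $[0,\mu]$ gives

$$|d_w|\le6B^2\mu(\mu-\lambda),\qquad\text{where }d_w:=\log\frac{\tilde L_{w,\lambda}}{1+(\lambda/\mu)Y_w}.$$

Set $\eta=10^{-3}/\sqrt{n\log n}$ and $\delta=\eta/(6B^2)$, and suppose that $\mu(\mu-\lambda)\le\delta$. Under the law $\tilde L_{w,\lambda}\,d\mathbb P_Z$, we have $|d_w|\le\eta$ and $\mathbb Ee^{-d_w}=1$. Hoeffding's lemma gives $\mathbb Ed_w\le\eta^2/2$. By Hoeffding's inequality, $\sum_id_w(Z_i)>0.01$ has probability at most $n^{-3}$ under the product of these laws. Together with the truncation error, this yields

$$\mathbb E\big(M^\circ(\lambda)-e^{0.01}V_\mu^*\big)_+\le5n^{-3}.\tag{5}$$

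We will assign one such $\mu$ to each grid point $\lambda\le1/(4B)$. Outside an event of probability $o(1)\beta$, all the corresponding positive parts in (5) are at most $0.1/\beta$.

*Three ranges.* Define $\mu_0$ by $\sqrt n(4B\mu_0)^2\log^4n=c_0$. For large $n$, we have $\mu_0^2\le\delta$ and $n^{-1/2}\le4B\mu_0\le1$.

- For $\lambda\le\mu_0$, take $\mu=\mu_0$. By Lemma 5(b), $V_{\mu_0}^*\le3.5/\beta$ except with probability $6\beta/7$.
- Cover $(\mu_0,1/(4B)]$ by $O(\log n)$ blocks $(\nu/2,\nu]$ with $\mu_0<\nu\le1/(4B)$. Each block needs at most $1+\nu^2/\delta\le C\sqrt n\nu^2\log^6n$ values of $\mu$. Apply Lemma 5(a) to each of them at level $C\sqrt n\nu^2\log^8n/\beta$. The total failure probability is at most $\beta/20$.
- For $\lambda>1/(4B)$, apply Markov's inequality at each grid point, at level $C\sqrt n\log n/\beta$. The total failure probability is again at most $\beta/20$.

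Outside these events (4) holds, and their probabilities sum to less than $\beta$. ∎

**Theorem 7 (Regular tails).** *Let the loss have regular tails and let $\beta\in[e^{-n},1)$. With probability at least $1-\beta$, inequality (1) holds simultaneously for all posteriors with $D\le n$, with*

$$\xi=5+C_{\psi,\sigma}\,\frac{\big(D+\log\frac e\beta\big)\log^8n}{\sqrt n}.$$

**Proof.** Constants in this proof may depend on $\psi$ and $\sigma$. Use $g$ and $\lambda(y)$ from the proof of Theorem 3, with $b'\ge\min\{b/2,1\}$. The first-order condition reads $\int_0^{\lambda(y)}s\psi''(s)\,ds\le y$, with equality unless $\lambda(y)=b'$. Hence

$$c\min\{1,\sqrt y\}\le\lambda(y)\le C\sqrt y.\tag{6}$$

Let $u=D+\log(e/\beta)$ and $y=(D+\log(\xi/\beta))/n$. Then $ny\le\big(2+\log(5+C\,C_{\psi,\sigma})\big)u$. By (6), a large enough $C_{\psi,\sigma}$ ensures that $\frac54\xi_{\lambda(y)}\le\xi$. Theorem 6 with failure probability $4\beta/5$ therefore gives (1) whenever $\lambda(y)\le1/(2\sigma)$.

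The remaining posteriors have $u\ge cn$, so $\xi\ge\sqrt n\log^7n$ for large $n$. For them, run Step 1 of Theorem 3 with $k=n$, failure probability $\beta/5$, and price $\xi_1=e^2(1+3\sqrt{n\log n})$. For large $n$, every $y_j$ lies in $[1/n,3]$, so (6) shows that no index is small. Thus (1) holds with price $5\xi_1\le\xi$.

Bounded values of $n$ are covered by Theorem 3 after enlarging $C_{\psi,\sigma}$. ∎

For example, if the loss is subgaussian with variance proxy $v$, then with probability at least $1-\beta$,

$$\mathrm{gen}\le\sqrt{\frac{2v\,(D+\log(6/\beta))}n}$$

for all posteriors with $D+\log(e/\beta)\le c\sqrt n/\log^8n$.

#### 3.2.1 Related work

Lemma 5 is a weak-type maximal inequality for the semigroup that resamples the data. Representing a semigroup by a reversed martingale goes back to Rota (1962). For the Euclidean heat semigroup, Spector and Stockdale (2026) proved a weak-type bound logarithmic in the dimension, and Wang et al. (2026) a doubly logarithmic one. Our proof uses neither result.

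Part (b) rests on the Gaussian correlation theorem of Royen (2014). It also uses Lindeberg's replacement method with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013). A direct third-moment estimate would only reach $D\approx n^{1/3}$. The energy estimate (9) in Appendix A extends the argument to $D\approx\sqrt n$.

#### 3.2.2 Consequences for choosing a posterior

For fixed $\lambda$, the risk bound given by Theorem 6 is minimized by the posterior with density proportional to $\exp(-n\lambda\widehat{\mathscr R}(w,S)-n\Lambda_w(\lambda))$. This is the form identified by Casado et al. (2024). When $\Lambda_w$ is replaced by $\psi$, it is the usual Gibbs posterior. In either case $\lambda$ may be selected from the data, at a bounded price as long as $n\sigma^2\lambda^2\le\sqrt n/\log^8n$.

## 4. Lower bounds on the price

Say that a learning problem *forces the level $\Gamma$ at budget $k$* if, with probability larger than $1/2$, some posterior with $D\le k$ satisfies

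$$\mathrm{gen}>\psi_*^{-1}\left(\frac{D+\log\Gamma}n\right).$$

In such a problem, a valid bound (1) with $\beta\le1/2$ and a fixed price must have $\xi>\beta\Gamma$.

**Theorem 8.** *There is an absolute $c>0$ with the following property. Let $k\le n$ and $\Gamma=ck^2/(n\log^4n)\ge1$. Then some problem with a loss in $[0,1]$ and $\Lambda_w=\psi$ for all $w$ forces the level $\Gamma$ at budget $k$. The function $\psi$ depends on $n$ and $k$.*

Theorems 3 and 8 together show that, for fixed $\beta\le1/2$ and $n^{2/3}\le k\le n$, the smallest penalty valid under Definition 1 is

$$\log\xi=\log(k^2/n)+O(\log\log n).$$

In particular, at the endpoint $k=n$, the penalty $\log(en)$ of Rodríguez-Gálvez et al. is optimal to leading order.

**Theorem 9.** *There is an absolute $K_0$ with the following property. If $K_0\sqrt n\le k\le n$, then some problem in which every $\ell(w,Z)$ is standard Gaussian, with $\psi(\lambda)=\lambda^2/2$, forces the level $(k/\sqrt n)^{1/10}$ at budget $k$.*

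Thus the range of constant price in Theorem 7 is optimal up to logarithmic factors. For $k\ge n^{1/2+\varepsilon}$, the optimal penalty has order $\log n$.

Both theorems are proved in Appendix B through the following reduction. It turns many tilted laws that can be told apart, yet have moderate likelihood ratios, into a large price.

**Lemma 10.** *Let $\Theta$ and $\mathcal Y$ be finite. For $\theta\in\Theta$, let $P_\theta$ be a law of $(X,Y)\in\mathbb R\times\mathcal Y$ whose two marginals do not depend on $\theta$. Suppose that $X$ is centered, with finite CGF $\psi$.*

*Given $\lambda_1,\dots,\lambda_J>0$, draw $\theta$ uniformly and then $n$ independent pairs from $e^{\lambda_jX-\psi(\lambda_j)}P_\theta$. Let $\mathbb P_j$ be the law of $(Y_1,\dots,Y_n)$, and $M_j$ its density with respect to $P_Y^{\otimes n}$. Suppose that $H\ge1$, $J\ge100H$, and:*

*(i) $n(\lambda_j\psi'(\lambda_j)-\psi(\lambda_j))\le k_0$ for all $j$;*

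*(ii) there are disjoint events $E_j$ with $\sum_j\mathbb P_j[E_j]\ge J/2$ and $M_j\le e^H$ on $E_j$.*

*Then some problem in which every $X_w(Z)$ has the law of $X$ forces the level $J/(100H)$ at budget $8k_0+H$.*

**Proof.** Let $q=8n^2$ and $Z=(Y,U,U')$, with independent components $Y\sim P_Y$, $U$ uniform on $\{1,\dots,q\}$, and $U'$ uniform on $[0,1)$. The prior on $w=(\theta,\omega)$ is uniform on $\Theta\times[0,1)^q$. Define $X_w(Z)$ as the quantile of $P_\theta(X\in\cdot\mid Y)$ at level $U'+\omega_U\bmod1$. Let the loss be a constant minus $X_w$.

For each $w$, the pair $(X_w,Y)$ has law $P_\theta$ and is independent of $U$. When $U_1,\dots,U_n$ are distinct, integrating over $\omega$ gives $M(\lambda_j)=M_j$.

Tilt the joint law of $(w,S)$ by the product in (2) at $\lambda_j$. The sample then has density $M(\lambda_j)$, and the $U_i$ remain independent and uniform. The conditional law of $w$ is the tilted posterior. By (i), its relative entropy $D_j$ has mean at most $k_0$. Under the tilt, a repeated $U_i$ and the event $D_j>8k_0$ thus each have probability at most $1/8$. Removing both from $E_j$ leaves disjoint events $E_j'$ with

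$$\sum_j\mathbb E\big[M(\lambda_j);E_j'\big]\ge J/4.$$

Values $M(\lambda_j)<1$ contribute at most $1$ to this sum. Hence, for some integer $h\in[0,H]$, the values in $[e^h,e^{h+1})$ contribute at least $J/(16H)$. It follows that, with probability at least $p_0=Je^{-h-1}/(16H)$, some $j$ satisfies $D_j\le8k_0$ and $M(\lambda_j)\ge e^h$.

Now take $R=\lceil1/p_0\rceil$ independent copies of this problem. A sample contains one observation from each copy, and a hypothesis belongs to one copy, which the prior selects uniformly. We have $R\le2/p_0<100He^h/J\le e^H$.

With probability at least $1-e^{-1}$, the event above occurs in some copy. The tilted posterior of that copy has $D=D_j+\log R\le8k_0+H$. By the equality case of (2),

$$n\lambda_j\,\mathrm{gen}-n\psi(\lambda_j)\ge D+h-\log R>D+\log\frac J{100H}.$$

The formula for $\psi_*^{-1}$ gives the claim. ∎

## 5. Conclusion

Independence makes the optimization of the PAC-Bayes parameter cheaper than a union bound suggests. For an arbitrary bounded CGF, the price falls from order $k$ to $\tilde O(\sqrt k+k^2/n)$, which is optimal up to logarithmic factors when $k\ge n^{2/3}$. For regular tails, the price is bounded almost up to $k=\sqrt n$ and must grow polynomially beyond that scale.

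Two gaps remain. We do not know whether the term $\sqrt k$ in Theorem 3 is necessary. For regular tails, the optimal power of $k/\sqrt n$ is only located between $1/10$ and $1$. The constants and logarithmic factors have not been optimized, so the results improve rates and are not intended as numerical certificates for small samples.

## Appendix A. Details of Section 3

### A.1 Proof of Lemma 5(a)

By continuity, it suffices to consider finitely many points $r_j=e^{-t_j}$. Let $(S_t)_{t\ge0}$ be the stationary process that resamples each coordinate of $S$ at rate one. Its semigroup is $\mathsf T_t=\sum_{a=0}^ne^{-at}\Pi_a$, where $\Pi_a$ is the orthogonal projection onto the Hoeffding components of order $a$.

Since $\mathsf T_tV(1)=V(e^{-t})$, reversibility shows that $V(e^{-t})$, evaluated at $S_t$, is a reversed martingale of mean one.

Partition the event $\{\max_jV(r_j)>T\}$ into sets $A_j\subset\{V(r_j)>T\}$, and let $p$ be its probability. Put $N=\sum_j\mathbf 1_{A_j}(S_{t_j})$. Then $\mathbb EN=p$, and Doob's inequality gives $\mathbb P[N>0]\le1/T$.

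The function $f_\omega=\sum_je^{\mathrm i\omega t_j}\mathbf 1_{A_j}$ satisfies $\|f_\omega\|_2^2=p$. Using $e^{-a|t|}=\frac1\pi\int\frac{ae^{\mathrm i\omega t}}{a^2+\omega^2}d\omega$, we obtain

$$\mathbb EN^2=\sum_{i,j}\langle\mathbf 1_{A_i},\mathsf T_{|t_i-t_j|}\mathbf 1_{A_j}\rangle=p^2+\frac1\pi\int\sum_{a=1}^n\frac{a\|\Pi_af_\omega\|_2^2}{a^2+\omega^2}\,d\omega.$$

Since $\int\sup_{a\in[1,n]}\frac a{a^2+\omega^2}d\omega=\pi+\log n$, this is at most $p(2+\log n)$. The Cauchy–Schwarz inequality gives $1/T\ge p/(2+\log n)$. ∎

### A.2 The Gaussian case

We use the monotone form of Royen's theorem (Royen, 2014; see Latała and Matlak, 2017, proof of Theorem 2, and Milman, 2025, Section 3.3). Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $f,h\ge0$ are even and quasi-concave, then $\mathbb Ef(G)h(G')$ is nondecreasing in $\varrho\in[0,1]$.

**Lemma 11.** *For a finitely supported prior, vectors $v_w\in\mathbb R^d$, and $0<r_1<\dots<r_J$,*

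$$\mathbb P\Big[\max_j\mathbb E_{\mathbb Q}e^{r_j\langle v_w,G\rangle-r_j^2|v_w|^2/2}>T\Big]\le\frac2T.$$

**Proof.** The sets

$$K_j=\Big\{x:\mathbb E_{\mathbb Q}\cosh(r_j\langle v_w,x\rangle)\,e^{-r_j^2|v_w|^2/2}\le T/2\Big\}$$

are symmetric and convex, and the maximum in the statement is at most $T$ on their intersection. Let $G_j=B_{r_j^2}/r_j$ for a Brownian motion $B$. By Ville's inequality, $G_j\in K_j$ for all $j$ with probability at least $1-2/T$.

By Prékopa's theorem, $h_j(x)=\mathbb P[G_i\in K_i\text{ for all }i\le j\mid G_j=x]$ is even and log-concave. Write $K_{>j}=\bigcap_{i>j}K_i$ and $a_j=\mathbb E[h_j(G_j)\mathbf 1_{K_{>j}}(G_j)]$. The Markov property and Royen's theorem give

$$a_{j+1}=\mathbb E\big[h_j(G_j)\mathbf 1_{K_{>j}}(G_{j+1})\big]\le a_j.$$

Therefore $\mathbb P[G\in\bigcap_jK_j]=a_1\ge a_J\ge1-2/T$. ∎

### A.3 Proof of Lemma 5(b)

We may assume that the prior has finite support. Indeed, replace it by the empirical law of a growing number of independent draws. The coefficients of the polynomial $V$ converge almost surely, and Fatou's lemma transfers the bound. We may also assume $T\ge1$.

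**A smooth test function.** Let $J=\lceil5\sqrt n\rho\rceil$ and $p=\lceil100\log(2n)\rceil$. For small $c_0$, we have $2J\le n$ and $(1\pm4\rho)^p\in[1/2,2]$. Take the random grid $r_j=(j-U)/J$, $1\le j\le2J$, where $U$ is uniform on $(0,1)$ and independent of the data.

On $[0,2]$, the logarithm of each product in $V$ has second derivative at least $-2n\rho^2$. Hölder's inequality and $V(0)=1$ give

$$V^*\le e^{0.01}\max\{1,\max_jV(r_j)\}.$$

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define $\Phi(V)=\chi\big(\sum_j(V(r_j)/T)^p\big)$. Then

$$\mathbf 1\{\max_jV(r_j)>T\}\le\Phi(V)\le\mathbf 1\{\max_jV(r_j)>e^{-0.01}T\}.\tag{7}$$

**One replacement.** At stage $l\ge0$ there are $n_l=2^ln$ independent factors $1+rY_w^l$, where $Y_w^l=2^{-l/2}Y_w$ is bounded by $\rho_l=2^{-l/2}\rho$. We pass to stage $l+1$ by replacing these old factors one at a time, each by two independent new ones.

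Suppose that $a\ge1$ old factors remain. Let $V$ now denote the mixture with one old factor omitted. Restoring that factor gives $V+\Delta$. Inserting the two new factors instead gives $V+\Delta'$, where

$$\Delta'=(\Delta_1+\Delta_2)/\sqrt2+\Delta_{12}.$$

Condition on the factors in $V$. Then $\Delta_1$ and $\Delta_2$ are independent copies of the centered vector $\Delta$. The cross term $\Delta_{12}$ is centered given either of the two new samples, so it is uncorrelated with both. On $[0,2]$, we have $|\Delta|,|\Delta'|\le4\rho_lV$ and $|\Delta_{12}|\le2\rho_l^2V$.

Write $m_j=V(r_j)/T$ and $\mathcal G=\{1/4\le\sum_jm_j^p\le2\}$. Let $|\zeta|\le4\rho_lV$. Outside $\mathcal G$, the function $s\mapsto\Phi(V+s\zeta)$ is constant on $[0,1]$. On $\mathcal G$, the chain rule and Hölder's inequality give

$$|\partial_s^i\Phi(V+s\zeta)|\le Cp^i\sum_jm_j^p\left|\frac{\zeta(r_j)}{V(r_j)}\right|^i,\qquad i=2,3.$$

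Expand $\Phi(V+\Delta)$ and $\Phi(V+\Delta')$ to second order. The first-order terms have mean zero. The expected second-order terms differ only by the contribution of $\Delta_{12}$, which is at most $Cp^2\rho_l^4$ on $\mathcal G$. In the remainders, bound one factor $|\zeta/V|$ by $4\rho_l$, and use that $m_j\le2$ and $m_j^{p-2}\le2$ on $\mathcal G$. After averaging over $U$,

$$|\mathbb E\Phi(V+\Delta)-\mathbb E\Phi(V+\Delta')|\le\frac{Cp^3\rho_lJ}{T^2}\int_0^2\mathbb E\big[\Delta(r)^2;V(r)\le2T\big]dr+Cp^2\rho_l^4\,\mathbb P[\mathcal G].\tag{8}$$

On $\mathcal G$, some $V(r_j)$ exceeds $T/2$. Part (a), with the functions $Y$ doubled, gives $\mathbb P[\mathcal G]\le C\log(2n_l)/T$.

**An energy estimate.** Let $\tilde V=V+\Delta$, and let $\mathbb E_i$ integrate out the sample in its $i$th factor. Then $r\partial_r\tilde V=\sum_i(\tilde V-\mathbb E_i\tilde V)$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{x,4T\}$. We have

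$$r\,\partial_r\mathbb E\varphi(\tilde V)=\sum_i\mathbb E\Big[\big(\varphi'(\tilde V)-\varphi'(\mathbb E_i\tilde V)\big)\big(\tilde V-\mathbb E_i\tilde V\big)\Big]\ge a\,\mathbb E[\Delta^2;V\le2T],$$

because every term is nonnegative and the $a$ old factors are exchangeable. Since $0\le\mathbb E\varphi(\tilde V)\le4T$, integration gives

$$\int_0^2\mathbb E\big[\Delta(r)^2;V(r)\le2T\big]dr\le\frac{8T}a.\tag{9}$$

**The limit.** Sum (8) over $a=1,\dots,n_l$ and over all $l$. The total change in $\mathbb E\Phi$ is at most

$$\frac CT\sum_{l\ge0}\log(2n_l)\big(p^3\rho_lJ+p^2n_l\rho_l^4\big)\le\frac CT\big(\sqrt n\rho^2\log^4n+n\rho^4\log^3n\big)\le\frac{0.1}T$$

when $c_0$ is small.

As $l\to\infty$, the central limit theorem and the law of large numbers show that the grid values converge in law to those of Lemma 11, with $\langle v_w,v_{w'}\rangle=n\,\mathbb EY_wY_{w'}$. By (7), the limit of $\mathbb E\Phi$ is at most $2e^{0.01}/T$. For the original mixture we conclude that $\mathbb P[V^*>e^{0.01}T]\le2.2/T$, which implies the claim. ∎

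## Appendix B. Details of Section 4

### B.1 Proof of Theorem 8

The construction has $J$ blocks, each able to carry two signals. Either signal alone is hidden by averaging over an unknown index, as in soft covering (Wyner, 1975). The two together are detectable. At the $j$th parameter, only block $j$ carries both.

Set

$$\alpha=\frac k{100\,n\log n},\quad J=\Big\lfloor\frac{n\alpha^2}{1000\log n}\Big\rfloor,\quad m=\frac{n\alpha^2}J,\quad N=\lceil e^{0.7m}\rceil,\quad B=4\log n.$$

When $c$ is small, the condition $\Gamma\ge1$ makes $n$ and $J$ as large as we need. In particular, $\alpha$ and $1/J$ are at most $10^{-3}$, and $1000\log n\le m\le2000\log n$.

**The laws $P_\theta$.** Let $Y$ consist of independent Bernoulli$(1/J)$ variables $Y_{a,s}^+$ and $Y_{a,s}^-$, for $a\le J$ and $s\le N$. For $\theta\in\{1,\dots,N\}^J$, define $A_\theta=\{\sum_aY_{a,\theta_a}^+\le B\}$ and

$$f_j(Y)=\mathbf 1_{A_\theta}\exp\Big(\alpha\Big[\sum_{a\ge j}Y_{a,\theta_a}^+-\sum_{a\le j}Y_{a,\theta_a}^--B\Big]\Big).$$

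Since $1\ge f_1\ge\dots\ge f_J$, there is a variable $I\in\{0,\dots,J\}$ with $P_\theta[I\ge j\mid Y]=f_j(Y)$. Its marginal law does not depend on $\theta$.

For $\gamma\in(0,1)$, take the loss $\gamma^I$, so that $X=\mathbb E\gamma^I-\gamma^I$. Let $\lambda_j=\gamma^{1/2-j}$. As $\gamma\to0$, we have $e^{-\lambda_j\gamma^I}\to\mathbf 1\{I\ge j\}$. The tilted density of $Y$ therefore tends to $f_j/\mathbb Ef_j$, and the quantity in condition (i) tends to $n\log(1/\mathbb Ef_j)$.

**An auxiliary law.** Let $\mathbb P_j^0$ be the limiting law of $(Y_1,\dots,Y_n)$ when the indicator is dropped from $f_j$. Given $\theta$, all coordinates are independent. The coordinates $Y_{a,\theta_a}^+$ with $a\ge j$ and $Y_{a,\theta_a}^-$ with $a\le j$ are tilted with parameters $\alpha$ and $-\alpha$, respectively. Call these coordinates *planted*.

Let $\Pi_{a,s}^\pm$ be the likelihood ratio of the tilt $\pm\alpha$, computed from the $n$ observations of $Y_{a,s}^\pm$. The density of $\mathbb P_j^0$ is

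$$M_j^0=\prod_{a=1}^J\frac1N\sum_{s=1}^N(\Pi_{a,s}^+)^{\mathbf 1\{a\ge j\}}(\Pi_{a,s}^-)^{\mathbf 1\{a\le j\}}.$$

The Bernoulli$(1/J)$ CGF has second derivative in $[0.99/J,\,1.01/J]$ on $[-2\alpha,2\alpha]$. Under the untilted law, $\log\mathbb E\Pi^x$ therefore equals $x(x-1)m/2$ up to a factor in $[0.99,1.01]$, for $0\le x\le2$. Markov's inequality with $x=1.1$ and $x=0.9$ shows that each planted ratio lies in $[e^{0.4m},e^{0.6m}]$, except with probability $2e^{-0.004m}\le2n^{-4}$.

Condition on $\theta$ and on planted ratios in this range. The other ratios are independent with mean one. The conditional mean of $M_j^0$ is thus at most $(1+e^{-0.1m})^{J-1}(1+e^{0.5m})\le e^m$.

Say that block $a$ *fires* if $\min\{\Pi_{a,s}^+,\Pi_{a,s}^-\}\ge e^{0.4m}$ for some $s$. Under the same conditioning, block $j$ fires. Any other block fires with probability at most $Ne^{-0.8m}+e^{-0.4m}$. Hence the disjoint events

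$$E_j=\{\text{block }j\text{ is the only one that fires}\}\cap\{M_j^0\le e^{2m}\}$$

satisfy $\mathbb P_j^0[E_j]\ge0.9$.

**Restoring the indicator.** Under $\mathbb P_j^0$, the sum defining $A_\theta$ has mean at most $2$. A sample therefore misses $A_\theta$ with probability at most $e^{2(e-1)-B}\le32n^{-4}$, and this probability does not depend on $\theta$. Restoring the indicator amounts to conditioning on an event of probability at least $1-32n^{-3}$.

For small $\gamma$, condition (ii) thus holds with $H=2m+1$. Jensen's inequality gives $\mathbb Ef_j\ge e^{-\alpha(B+1)}(1-32n^{-4})$, so condition (i) holds with $k_0=k/20+1$. Finally, $8k_0+H\le k$ and $J/(100H)\ge\Gamma$ when $c$ is small. Lemma 10 completes the proof. ∎

### B.2 Proof of Theorem 9

We arrange for the tilted data to follow a planted graph model just below its detection threshold. As $\lambda$ varies, the signal rotates while its strength stays almost fixed. Long signed cycles detect the rotation. These statistics and the second-moment computation are standard for spin glasses and block models (Aizenman et al., 1987; Mossel et al., 2015; Banerjee, 2018). We prove the estimates that we need.

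**A rotating signal.** Let $\lambda_0^2=k/(8n)$. With $y=\lambda_0x$, define $a(x)\in\mathbb R^2$ by

$$a_1=1-\frac{1-\cos y}{1-\cos\lambda_0},\qquad a_2=\sqrt{1+\cos\lambda_0}\left(\frac{\sin y}{\sin\lambda_0}-\frac{1-\cos y}{1-\cos\lambda_0}\right).$$

Then $a(1)=0$. Uniformly in $\lambda_0\le1$, Taylor expansion at $x=0$ gives $|a(x)|^2=1+O(|x|^3)$. It also shows that the polar angle of $a(x)$ has derivative in $[1,2]$ near zero.

Let $\phi(X)\in\mathbb R^2$ be $\varepsilon$ times the same expressions, with $\cos y$ and $\sin y$ replaced by $\sqrt e\cos(\lambda_0-X)$ and $\sqrt e\sin(\lambda_0-X)$. If $X\sim\mathcal N(\lambda_0(1-x),1)$, then $\mathbb E\phi(X)=\varepsilon a(x)$. If $\varepsilon\le\lambda_0^2/12$, both coordinates of $\phi$ lie in $[-1,1]$.

**Parameters.** Put $K=k/\sqrt n$. For an integer $L$, let $N=32L^3$ and $G=\lceil C_1\log L\rceil$, where $C_1$ is a large absolute constant. Choose the largest $L$ with $GN\le n\lambda_0^4/144$. Then $L\asymp(K^2/\log K)^{1/3}$, which is large when $K_0$ is. Set

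$$\varepsilon^2=\Big(1-\frac2L\Big)\frac{G(N-1)}n,\qquad J=\lfloor c_1L^{1/6}\rfloor,\qquad x_j=\frac{6j}{\sqrt L},\qquad\lambda_j=\lambda_0(1-x_j).$$

For small $c_1$, we have $\big||a(x_j)|^2-1\big|\le1/L$ for all $j\le J$. The unit vectors $v_j=a(x_j)/|a(x_j)|$ have pairwise angles in $[6/\sqrt L,1]$.

**The laws $P_\theta$.** Take $G$ complete graphs on $N$ vertices, and let $\theta$ assign a sign to every vertex. For an edge $e$, let $\theta_e$ be the product of the signs of its endpoints. Draw $X\sim\mathcal N(0,1)$ and, independently, a uniform edge $e$ and a uniform $r\in\{1,2\}$. Then draw a sign $\eta$ with conditional mean $\theta_e\phi_r(X)$, and put $Y=(e,r,\eta)$.

Since $a(1)=0$, the marginal of $Y$ is uniform. Its density under the tilt $\lambda_j$ is $1+\eta\theta_e\varepsilon a_r(x_j)$. Condition (i) holds with $k_0=k/16$.

**The likelihood ratio.** Let $s=(1-2/L)|a(x_j)|^2\le1-1/L$, and let $\Sigma$ be a sum of $N$ independent uniform signs. For independent $\theta,\theta'$, the inequality $1+x\le e^x$ gives

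$$\mathbb EM_j^2=\mathbb E_{\theta,\theta'}\Big(1+\frac s{nN}\sum_e\theta_e\theta_e'\Big)^n\le\big(\mathbb Ee^{s\Sigma^2/(2N)}\big)^G\le(1-s)^{-G/2}\le L^{G/2}.$$

Hence $\mathbb P_j[M_j>e^H]\le1/8$, where $H=\log8+\frac G2\log L=O(\log^2L)$.

**Recovering $j$.** Use only the first $n'$ samples, where $n'$ is Poisson with mean $n(1-1/L)$. The event $n'>n$ has probability at most $L^2/n\le1/L$, and we count it as an error. Given $\theta$, the sums $B_{e,r}$ of the signs observed at $(e,r)$ are independent. They have variance $\nu=n(1-1/L)/(GN(N-1))$ and mean $\nu\theta_e\varepsilon a_r(x_j)$.

Fix a candidate index $i$ and one graph. The variables $A_e=\nu^{-1/2}\sum_rv_{i,r}B_{e,r}$ have variance one and mean $\mu\theta_e$, where $\mu\ge0$ and

$$N\mu^2=(1-1/L)(1-2/L)\,\langle v_i,a(x_j)\rangle^2.$$

Thus $N\mu^2\in[1-4/L,1]$ if $i=j$, and $N\mu^2\le1-18/L$ otherwise. Consider

$$Q=\sum_{l=L+1}^{2L}N^{-l/2}\sum_{\text{cycles }\mathcal C\text{ of length }l}\ \prod_{e\in\mathcal C}A_e.$$

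The product of $\theta_e$ around a cycle is one, so we may take all signs positive when computing the moments of $Q$. The number of cycles of length $l$ lies between $N^l/(4l)$ and $N^l/(2l)$. Therefore

$$\mathbb EQ\ge e^{-5}/8\quad\text{if }i=j,\qquad\mathbb EQ\le e^{-9}/2\quad\text{if }i\ne j.$$

To bound the variance, expand $Q$ in the orthonormal products of the variables $A_e-\mu$. Products over whole cycles contribute a squared norm of at most $\sum_l1/(2l)\le1/2$. Let $R_l$ collect the other nonconstant terms arising from length $l$.

A nonempty proper edge subset $F$ of an $l$-cycle consists of $h\ge1$ vertex-disjoint paths. A given cycle has at most $l^{2h}$ such subsets. The number $\mathsf n(F)$ of $l$-cycles containing $F$ is at most $(2l)^{h-1}N^{l-|F|-h}$: fix the first path, place and orient the others, and choose the remaining vertices. Since $\mu^2\le1/N$ and $2l^3/N\le1/2$,

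$$\mathbb ER_l^2=N^{-l}\sum_{\mathcal C}\sum_{\emptyset\ne F\subsetneq\mathcal C}\mu^{2(l-|F|)}\mathsf n(F)\le\frac1{4l^2}\sum_{h\ge1}\Big(\frac{2l^3}N\Big)^h\le\frac1{4l^2}.$$

By the triangle inequality, $Q$ has standard deviation at most $2$.

The $G$ graphs give conditionally independent statistics with these means and variances. For large $C_1$, a median of means decides whether $i=j$ with error probability at most $1/L$. Testing every $i$ recovers $j$ with error probability at most $(J+1)/L\le1/8$. Fixing the value of $n'$ with the smallest average error makes this decoder deterministic.

Let $E_j$ be the event that the decoder returns $j$ and $M_j\le e^H$. Then $\sum_j\mathbb P_j[E_j]\ge3J/4$, so condition (ii) holds. Finally, $8k_0+H\le k$, and

$$\frac J{100H}\ge\frac{cL^{1/6}}{\log^2L}\ge K^{1/10}$$

when $K_0$ is large. Lemma 10 completes the proof. ∎
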